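\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\cell}{\mathcal{C}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\dhel}{\mathrm{d}_{\mathrm{H}}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{\bf Robust Mean-Field Games without Population Feedback:\\ Optimal Rates for Ex-Post Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

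\begin{document}
\maketitle

\begin{abstract}
A mean-field equilibrium is computed for one initial population distribution. When that distribution is unknown, the usual remedies are to let agents observe the population or to hedge between the candidates. We show that over long horizons neither is needed. Take any finite game with Lipschitz data whose individual dynamics satisfy a Doeblin condition, and any $K$ initial distributions. Then a single policy, which uses only the agent's own past states and actions, is an approximate equilibrium from every one of them. We assume no monotonicity or contraction, and the population dynamics may be chaotic. Up to factors logarithmic in $KT$, the optimal worst-case exploitability over a horizon $T$ is $\min\{K\sqrt T,T^{3/4}\}$ for fully rational agents and $\min\{K^2,T^{2/3}\}$ for boundedly rational agents. The matching lower bounds come from the need for agents to agree without communicating. On a fixed state space, vanishing exploitability per step can be guaranteed if and only if $\log K=o(T)$. In contrast, there are games with $K=2$ in which every memoryless policy, and hence every mean-field risk-averse quantal response equilibrium, has exploitability linear in $T$.
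\end{abstract}

\section{Introduction}

Mean-field games (MFGs) replace a game between many similar agents by a game between one agent and the distribution of the others~\citep{huang,lasry}. Much of their practical value comes from the fact that an equilibrium policy needs only the time and the agent's own state. This is possible because the population evolves deterministically from its initial distribution, so the policy can be tuned to that evolution in advance. If the population starts elsewhere, the policy is in general no longer an equilibrium.

One remedy is a master policy, which takes the current population distribution as an input~\citep{perrin}. \citet{jeloka} observe that such feedback is often unavailable, and they ask for robustness to a finite set of initial distributions without it. Their solution concept, the mean-field risk-averse quantal response equilibrium (MF-RQE), is a Markov policy that hedges between the candidates. It leaves open how much robustness can be attained at all. The most one could ask for is a single feedback-free policy that is nearly an equilibrium \emph{whichever} initial distribution occurs. Such a policy would be acceptable under every prior and every attitude to risk.

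An agent's own state is a sample from the mean field, so an agent with memory may hope to learn what the population is doing. There are three obstacles. The samples are private, so agents reach different conclusions and the population splits. A split changes the flow that is being learned, and the dynamics may amplify the change exponentially. Finally, equilibria cannot in general be selected continuously, so two accurate estimates may prescribe incompatible behavior.

We show that these obstacles can be overcome, and we determine what they cost (Table~\ref{tab:rates}). Our contributions are the following: 1) the existence of a feedback-free policy with sublinear exploitability from all the given initial distributions, with bounds that do not depend on the numbers of states and actions; 2) lower bounds that match up to logarithmic factors, for both fully and boundedly rational agents; 3) the exact growth condition on the number of initial distributions under which sublinear exploitability can be guaranteed; 4) examples showing that neither memory nor our mixing assumption can be dropped.

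\begin{table}[ht]
\centering
\caption{Optimal worst-case exploitability over horizon $T$ with $K\ge2$ initial distributions. The last row holds up to factors logarithmic in $KT$.}
\label{tab:rates}
\begin{tabular}{lcc}
\toprule
The policy may use & Fully rational & Boundedly rational\\
\midrule
time and own current state & $T$ & $T$\\
own past states and actions & $\min\{K\sqrt T,\;T^{3/4}\}$ & $\min\{K^2,\;T^{2/3}\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Uncertain Initial Distributions.}
The closest work is that of \citet{jeloka}, whose game model we use. They prove the existence of an MF-RQE and the convergence of iterative methods at high temperature. \citet{jelokab} study risk aversion toward the flows of other populations. \citet{bertucci} considers agents who hold a common prior on the initial distribution and either learn nothing or observe the whole cost function. In these works a policy is optimal for a given prior, risk measure or ambiguity set. It need not be a best response to the flow that actually occurs.

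\textbf{Learning in Large Games.}
Ex-post stability of large static games goes back to \citet{kalai}. \citet{kalaishmaya} show that large repeated games with unknown fundamentals are stable in hindsight in most periods. Their players observe public outcomes and therefore share a public belief. The recurrent policies of \citet{wibault} also rest on shared observations. \citet{shmaya} prove existence and uniqueness results for Bayesian MFGs with exogenous private Gaussian signals, and \citet{yongacoglu} study subjective equilibria of independent learners. In our setting all signals are private, and their law depends on the policy being designed. We know of no earlier general ex-post guarantee in this setting.

\textbf{Techniques.}
Charging regret to information gain is due to \citet{russo}. Our passage from average to worst-case bounds follows ideas of \citet{lattimore} and \citet{xu}. We also use expander decompositions~\citep{kannan}, tournaments of pairwise tests~\citep{devroye}, and the random thresholds of replicable learning~\citep{impagliazzo}. \citet{bubeck} found a topological obstruction to coordination without communication in bandit problems. Our main lower bound is in the same spirit, and it counts oscillations of iterated tent maps as in \citet{telgarsky}. We prove each of these tools in the form we need.

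\section{Notation}

We write $[K]=\{1,\dots,K\}$, and $\P(E)$ for the probability measures on a finite set $E$. The total variation and Hellinger distances are given by $\dtv(P,P')=\frac12\|P-P'\|_1$ and $\dhel^2(P,P')=\sum_e(\sqrt{P(e)}-\sqrt{P'(e)})^2$. They satisfy $\dtv\le\dhel$ and $\dhel^2\le\min\{2,\mathrm{KL}\}$. Shannon entropy, in nats, is denoted by $\Ent$. The span of a function is $\spn(v)=\max v-\min v$.

\section{Problem Formulation}

\subsection{Mean-Field Games}

The state space $\X$ and the action space $\U$ are finite, and the horizon is $T\ge2$. At time $t$, an agent in state $x$ who takes action $u$ while the population has distribution $\mu$ earns $r_t(x,u,\mu)\in[-R,R]$ and moves according to $f_t(\cdot|x,u,\mu)$.

\begin{assumption}\label{as:lip}
For all $t,x,u,\mu,\mu'$,
\[
\|f_t(\cdot|x,u,\mu)-f_t(\cdot|x,u,\mu')\|_1\le L_f\,\dtv(\mu,\mu'),\qquad
|r_t(x,u,\mu)-r_t(x,u,\mu')|\le L_r\,\dtv(\mu,\mu').
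\]
\end{assumption}

\begin{assumption}\label{as:mix}
There are $\delta>0$ and $\lambda_t\in\P(\X)$ such that $f_t(\cdot|x,u,\mu)\ge\delta\lambda_t(\cdot)$ for all $t,x,u,\mu$.
\end{assumption}

Assumption~\ref{as:lip} is that of \citet{jeloka}. Assumption~\ref{as:mix} is the Doeblin condition. It makes an \emph{individual} forget its initial state. It does not make the \emph{population} forget its initial distribution, since $L_f$ may be much larger than $\delta$.

\subsection{Uncertainty in Initial Distributions}

The initial distribution lies in a known set $\mathbb M=\{\mu_0^1,\dots,\mu_0^K\}$ with $K\ge2$. We call the index $k$ the \emph{scenario}. Agents know the model, but they observe neither the scenario nor the population. They do not observe rewards either.

\textbf{Motivating Example.}
In an SIS epidemic, an infected agent recovers with probability $\beta_1>0$. A susceptible agent who does not quarantine is infected with probability $\beta_2\,\mu(\text{infected})$, where $\beta_2<1$. Assumption~\ref{as:mix} holds with $\delta=\min\{\beta_1,1-\beta_2\}$. A disease-free population stays disease-free, while an infected one may settle at an endemic level. A Markov policy must prescribe the same quarantine schedule in both cases. An agent with memory can notice that it never falls ill.

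\begin{definition}[Local Policy]
A local policy $\sigma$ assigns an action distribution $\sigma_t(\cdot|x_0,u_0,\dots,x_t)$ to each history of an agent's own states and actions. It is Markov if this distribution depends only on $t$ and $x_t$.
\end{definition}

All agents use the same local policy and randomize independently. In scenario $k$ this defines a flow $\mu^k$ recursively: $X_0\sim\mu_0^k$, $U_t\sim\sigma_t$, $X_{t+1}\sim f_t(\cdot|X_t,U_t,\mu^k_t)$, and $\mu_t^k$ is the law of $X_t$.

\subsection{Bounded Rationality}

We model bounded rationality by a convex regularizer $\nu$ with temperature $\alpha\ge0$. Against a fixed flow $\mu$, with $X_0\sim\mu_0$, a policy $\sigma$ earns
\[
J_\mu(\sigma)=\E\sum_{t=0}^{T-1}\Big[r_t(X_t,U_t,\mu_t)-\alpha\,\nu\big(\sigma_t(\cdot|X_0,U_0,\dots,X_t)\big)\Big].
\]

\begin{assumption}\label{as:reg}
Either $\alpha=0$ and the regularizer is absent, or $\alpha>0$ and $\nu:\P(\U)\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and $m$-strongly convex with respect to $\|\cdot\|_1$.
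\end{assumption}

Negative entropy~\citep{cui} and the log-barrier both qualify with $m=1$.

\section{Ex-Post Mean-Field Equilibria}

\begin{definition}[Ex-Post Equilibrium]
Let $\mu^1,\dots,\mu^K$ be the flows of a local policy $\sigma$. Its exploitability in scenario $k$ is
\[
\Ex_k(\sigma)=\max_{\sigma'}J_{\mu^k}(\sigma')-J_{\mu^k}(\sigma).
\]
The policy is an $\epsilon$-ex-post equilibrium if $\Ex_k(\sigma)\le\epsilon$ for every $k\in[K]$.
\end{definition}

The deviation $\sigma'$ may depend on $k$, so the benchmark is an agent who knows the entire flow. Exploitability is summed over the horizon, and the aim is to make it $o(T)$. Define
\[
\Psi_\alpha(T,K)=
\begin{cases}
\min\{K\sqrt T,\;T^{3/4}\}, & \alpha=0,\\
\min\{K^2,\;T^{2/3}\}, & \alpha>0.
\end{cases}
\]
Throughout, $C$ denotes a constant that depends only on $R$, $L_f$, $L_r$, $\delta$ and, when $\alpha>0$, on $\alpha m$. Its value may change from line to line.

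\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:lip}--\ref{as:reg}, for every set of $K$ initial distributions there is a local policy $\sigma$ with
\[
\max_{k\in[K]}\Ex_k(\sigma)\le C\,\Psi_\alpha(T,K)\log(KT).
\]
\end{theorem}

For a fixed set $\mathbb M$ and any fixed positive temperature, the total exploitability is thus $O(\log T)$. An ex-post guarantee also removes the need to choose a risk measure, and it carries over to finite populations.

\begin{corollary}\label{cor:risk}
Let $\sigma$ be the policy of Theorem~\ref{thm:upper} and let $\epsilon=\max_k\Ex_k(\sigma)$.
\begin{enumerate}
\item[(i)] Let $\rho$ be any monotone and translation-invariant risk measure on functions of the scenario. No deviation lowers the risk $\rho\big(k\mapsto J_{\mu^k}(\sigma)\big)$ of the total payoff by more than $\epsilon$.
\item[(ii)] Consider $N$ agents who start independently from $\mu_0^k$, interact through their empirical distribution, and use $\sigma$. A deviator who knows $k$ and sees the joint history gains at most $\epsilon+CT(1+L_f)^T\sqrt{|\X|/N}$.
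\end{enumerate}
\end{corollary}

An exponential dependence on the horizon, as in (ii), already occurs for classical mean-field equilibria~\citep{yardim}.

\section{Constructing Ex-Post Equilibria}

All our policies divide time into blocks. At the start of a block, each agent chooses a label from its own history. It then follows a Markov policy attached to that label. These Markov policies are chosen offline, so the effect of agents who choose the wrong label can be taken into account.

\textbf{Pairwise Tests.}
For small $K$, join two scenarios if their flows have so far been statistically hard to distinguish. An agent can reliably identify the connected component of the true scenario, and it uses this component as its label. A component is a union of chains of at most $K$ close scenarios, which leads to the rates $K\sqrt T$ and $K^2$.

\textbf{Posterior Sampling on Expanders.}
For large $K$ the chains are too long and must be cut. We weight each pair of scenarios by the probability that an agent confuses them, and we partition this graph into expanders. Each agent samples a scenario from its posterior and uses the cell of the sample as its label. Few agents choose a wrong label, because the partition cuts little weight. If the flows within a cell are close, one policy serves the whole cell. If they are not, expansion forces them to differ on pairs that agents confuse, so the agents gain information. Only $\log K$ nats can be gained in total. To protect every scenario, we shift the prior after each block toward those that have fared badly. Algorithm~\ref{alg} summarizes this construction.

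\textbf{Rounding.}
The bound of Theorem~\ref{thm:upper} becomes trivial when $\log K$ reaches a small power of $T$. A third construction takes its labels from a finite net of local equilibria and covers every subexponential $K$.

\begin{theorem}\label{thm:threshold}
Under Assumptions~\ref{as:lip}--\ref{as:reg}, for every $\varepsilon>0$ and every set of $K$ initial distributions there is a local policy $\sigma$ with
\[
\max_{k\in[K]}\Ex_k(\sigma)\le\varepsilon T+C_\varepsilon\log K.
\]
The constant $C_\varepsilon$ depends only on $\varepsilon$, on $|\X|$, and on the parameters that determine $C$.
\end{theorem}

\section{Lower Bounds}

In this section $\alpha\ge0$ is fixed, and for $\alpha>0$ the regularizer is negative entropy or the log-barrier. The constant $c>0$ and the parameters $R,L_f,L_r,\delta$ of the games depend only on $\alpha$ and $\nu$.

\textbf{Agreement Game.}
In our main example the population conserves a parameter $\theta$, and each agent sees independent Bernoulli$(\theta)$ samples. A weak incentive asks the population to act differently at the two ends of a short interval of values of $\theta$. Strong incentives then ask it to apply a tent map repeatedly to its own last action frequency. Obeying both would make the action frequency oscillate in $\theta$ faster than private samples allow.

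\begin{theorem}\label{thm:lower}
For all $T\ge5$ and $K\ge2$ there is a game with eight states, two actions and at most $K$ initial distributions that satisfies Assumptions~\ref{as:lip}--\ref{as:reg} and in which every local policy $\sigma$ has
\[
\max_k\Ex_k(\sigma)\ge c\,\Psi_\alpha(T,K)/\log T.
\]
\end{theorem}

\textbf{Guessing Games.}
Three simpler examples show why we need memory, mixing and a bound on $K$.

\begin{proposition}\label{prop:need}
Each statement below holds in some game with two states and two actions that satisfies Assumptions~\ref{as:lip} and~\ref{as:reg}.
\begin{enumerate}
\item[(i)] Assumption~\ref{as:mix} holds, $K=2$, and every Markov policy has $\max_k\Ex_k\ge cT$. This includes every MF-RQE, for any prior and any level of risk aversion.
\item[(ii)] Assumption~\ref{as:mix} fails, $K=2$, and every local policy has $\max_k\Ex_k\ge cT$.
\item[(iii)] Assumption~\ref{as:mix} holds, and for every $K\ge 2$ there is a set of at most $K$ initial distributions for which every local policy has $\max_k\Ex_k\ge c\min\{T,\log K\}$.
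\end{enumerate}
\end{proposition}

Together, Theorem~\ref{thm:threshold} and part (iii) show that on a fixed state space, exploitability $o(T)$ can be guaranteed if and only if $\log K=o(T)$. In particular, no such guarantee holds in general for $\mathbb M=\P(\X)$.

\section{Conclusions and Future Work}

When individual dynamics mix, an agent's memory can replace population feedback as a source of robustness to the initial distribution. We determined the cost of this replacement within a factor $O(\log^2T)$ whenever $K$ is at most polynomial in $T$. Bounded rationality lowers the exponent from $3/4$ to $2/3$.

Our results concern what can be achieved with local information. The offline construction solves fixed-point and partitioning problems, and we do not claim that it is efficient. It would be useful to find efficient versions for structured games. Other open problems are the exact rate for superpolynomial $K$, the case of deterministic but controllable dynamics, and the continuous sets $\mathbb M$ that admit sublinear exploitability.

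\begin{thebibliography}{99}\small
\bibitem[Bertucci(2022)]{bertucci} C. Bertucci. Mean field games with incomplete information. arXiv:2205.07703, 2022.
\bibitem[Bubeck and Budzinski(2020)]{bubeck} S. Bubeck and T. Budzinski. Coordination without communication: optimal regret in two players multi-armed bandits. \emph{COLT}, 2020.
\bibitem[Cui and Koeppl(2021)]{cui} K. Cui and H. Koeppl. Approximately solving mean field games via entropy-regularized deep reinforcement learning. \emph{AISTATS}, 2021.
\bibitem[Devroye and Lugosi(2001)]{devroye} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem[Huang et al.(2006)]{huang} M. Huang, R. Malham\'e, and P. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Communications in Information and Systems}, 6, 2006.
\bibitem[Impagliazzo et al.(2022)]{impagliazzo} R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
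\bibitem[Jeloka et al.(2026a)]{jeloka} B. Jeloka, Y. Guan, and P. Tsiotras. Robust mean-field games with risk aversion and bounded rationality. arXiv:2602.13353, 2026.
\bibitem[Jeloka et al.(2026b)]{jelokab} B. Jeloka, S. Ganguly, and P. Tsiotras. Beyond nominal equilibria: risk-averse multi-population mean-field games. arXiv:2610.09244, 2026.
\bibitem[Kalai(2004)]{kalai} E. Kalai. Large robust games. \emph{Econometrica}, 72, 2004.
\bibitem[Kalai and Shmaya(2018)]{kalaishmaya} E. Kalai and E. Shmaya. Large strategic dynamic interactions. \emph{Journal of Economic Theory}, 178, 2018.
\bibitem[Kannan et al.(2004)]{kannan} R. Kannan, S. Vempala, and A. Vetta. On clusterings: good, bad and spectral. \emph{Journal of the ACM}, 51, 2004.
\bibitem[Lasry and Lions(2007)]{lasry} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Japanese Journal of Mathematics}, 2, 2007.
\bibitem[Lattimore and Gy\"orgy(2021)]{lattimore} T. Lattimore and A. Gy\"orgy. Mirror descent and the information ratio. \emph{COLT}, 2021.
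\bibitem[Perrin et al.(2022)]{perrin} S. Perrin, M. Lauri\`ere, J. P\'erolat, R. \'Elie, M. Geist, and O. Pietquin. Generalization in mean field games by learning master policies. \emph{AAAI}, 2022.
\bibitem[Russo and Van Roy(2016)]{russo} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17, 2016.
\bibitem[Shmaya and Ziliotto(2024)]{shmaya} E. Shmaya and B. Ziliotto. Bayesian learning in mean field games. arXiv:2401.17696, 2024.
\bibitem[Telgarsky(2016)]{telgarsky} M. Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem[Wibault et al.(2026)]{wibault} C. Wibault et al. Recurrent structural policy gradient for partially observable mean field games. arXiv:2602.20141, 2026.
\bibitem[Xu and Zeevi(2023)]{xu} Y. Xu and A. Zeevi. Bayesian design principles for frequentist sequential learning. \emph{ICML}, 2023.
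\bibitem[Yardim et al.(2024)]{yardim} B. Yardim, A. Goldman, and N. He. When is mean-field reinforcement learning tractable and relevant? \emph{AAMAS}, 2024.
\bibitem[Yongacoglu et al.(2022)]{yongacoglu} B. Yongacoglu, G. Arslan, and S. Y\"uksel. Mean-field games with finitely many players: independent learning and subjectivity. arXiv:2209.05703, 2022.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Algorithm Pseudocode}

The objects used below are defined in Appendix~\ref{app:upper}.

\begin{algorithm}[ht]
\caption{Posterior Sampling on Expanders}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} the game, the set $\mathbb M$, a block length $B$
\For{each block $n=0,1,\dots$} \Comment{offline}
\State Choose the prior $\Gamma_n$ that maximizes the potential~\eqref{eq:potential}
\State Form the confusion graph~\eqref{eq:graph} and its partition $\kappa_n$ from Lemma~\ref{lem:expander}
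\State Choose policies $\pi^{n,\ell}$ that best respond to the average probe flows of their cells
\State Propagate the law of the agent's record through the block in every scenario
\EndFor
\State \textbf{Execution:} at the start of block $n$, an agent with record $H$ draws $j\sim\Gamma_n(\cdot|H)$ and follows $\pi^{n,\kappa_n(j)}$
\end{algorithmic}
\end{algorithm}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

In all appendices, $p=1$ if $\alpha=0$ and $p=2$ if $\alpha>0$. We take $R>0$ and set $S=2R/\delta$.

\subsection{Blocks and Plans}

A \emph{block} is a set of consecutive times. When working inside one block, we number its times $0,\dots,b-1$. A flow on a block is any sequence $\mu_0,\dots,\mu_{b-1}$ in $\P(\X)$. Given such a flow, set $V_b^\mu=0$ and
\begin{align*}
Q^\mu_t(x,u)&=r_t(x,u,\mu_t)+\sum_{x'}f_t(x'|x,u,\mu_t)V^\mu_{t+1}(x'),\\
V^\mu_t(x)&=\max_{s\in\P(\U)}\big\{\langle s,Q^\mu_t(x,\cdot)\rangle-\alpha\nu(s)\big\},\\
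\Delta^\mu_t(x,s)&=V^\mu_t(x)-\langle s,Q^\mu_t(x,\cdot)\rangle+\alpha\nu(s)\ \ge0.
\end{align*}
A Markov policy $\pi$ is a \emph{best response} to $\mu$ if $\Delta_t^\mu(x,\pi_t(\cdot|x))=0$ for all $t,x$. Suppose an agent moves in the flow $\mu$ and draws $U_t$ from a distribution $s_t$ that depends on its past. Telescoping gives
\begin{equation}\label{eq:telescope}
\E\sum_{t<b}\big[r_t(X_t,U_t,\mu_t)-\alpha\nu(s_t)\big]=\E V_0^\mu(X_0)-\sum_{t<b}\E\Delta_t^\mu(X_t,s_t).
\end{equation}

\begin{lemma}\label{lem:sens}
The functions $Q^\mu_t$ and $V_t^\mu$ have span at most $S$. Let $\mu,\mu'$ be flows on two blocks, and let $\pi$ be a best response to $\mu'$. Then $\Delta_t^\mu(x,\pi_t(\cdot|x))\le2S$ at every time common to the blocks. If the block of $\mu$ has length $b$ and is an initial segment of the block of $\mu'$, then
\[
\sum_{t<b}\max_x\Delta_t^\mu(x,\pi_t(\cdot|x))\le C\Big(1+\sum_{t<b}\dtv(\mu_t,\mu'_t)^p\Big).
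\]
\end{lemma}

\begin{proof}
The map from $Q_t^\mu(x,\cdot)$ to $V_t^\mu(x)$ is monotone and commutes with adding constants. Hence $\spn(V_t^\mu)\le\spn(Q_t^\mu)$, and $\spn(V_t^\mu-V_t^{\mu'})\le e_t$, where $e_t=\spn(Q_t^\mu-Q_t^{\mu'})$. Assumption~\ref{as:mix} gives $\spn(Q^\mu_t)\le2R+(1-\delta)\spn(V^\mu_{t+1})$. Induction proves the first claim, and so $e_t\le2S$.

Let $s=\pi_t(\cdot|x)$, let $s^*$ attain $V_t^\mu(x)$, and put $z=\|s^*-s\|_1\le2$. Since $s$ is optimal for $Q_t^{\mu'}(x,\cdot)$,
\[
\Delta_t^\mu(x,s)\le\big\langle s^*-s,(Q^\mu_t-Q_t^{\mu'})(x,\cdot)\big\rangle-\tfrac{\alpha m}{2}z^2\le\tfrac12ze_t-\tfrac{\alpha m}2z^2 .
\]
This is at most $e_t$, and at most $e_t^2/(8\alpha m)$ when $\alpha>0$.

For the last claim, write $d_t=\dtv(\mu_t,\mu_t')$, $L=2L_r+L_fS$ and $e_b=S$. Assumptions~\ref{as:lip} and~\ref{as:mix} give $e_t\le Ld_t+(1-\delta)e_{t+1}$ for $t<b$. Therefore
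\[
e_t\le S(1-\delta)^{b-t}+L\sum_{t\le t'<b}(1-\delta)^{t'-t}d_{t'}.
\]
Young's convolution inequality yields $\|(e_t)_{t<b}\|_p\le(S+L\|d\|_p)/\delta$.
\end{proof}

\begin{lemma}\label{lem:fixed}
Let $(\pi^\ell)$ be a finite family of Markov policies on a block, and let the flows $\psi^\ell$ be continuous functions of this family. Then the family can be chosen so that each $\pi^\ell$ is a best response to $\psi^\ell$.
\end{lemma}

\begin{proof}
The function $\Delta_t^\mu(x,s)$ is convex in $s$, jointly lower semicontinuous in $(\mu,s)$, and has minimum zero over $s$. The best-response correspondence therefore has nonempty convex values and a closed graph. Apply Kakutani's theorem.
\end{proof}

At the start of a block, the \emph{record} $H$ of an agent lists its earlier states, actions and labels, together with its current state. Let $P_k$ be the law of the record in scenario $k$, and let $\E_k$ denote expectation in that scenario.

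A \emph{plan} for the block consists of a finite set of labels, a randomized rule that chooses a label $\ell$ from $H$, and a Markov policy $\pi^\ell$ for each label. We require each $\pi^\ell$ to be a best response to some flow on this block or on a longer one. When all agents follow the plan, it determines flows $\mu^k$ on the block and the laws of the next record. Its \emph{cost} in scenario $k$ is
\[
g(k)=\sum_{t<b}\E_k\,\Delta_t^{\mu^k}\big(X_t,\pi_t^\ell(\cdot|X_t)\big)\in[0,2Sb].
\]

\begin{lemma}\label{lem:concat}
Suppose the horizon is divided into blocks, with a plan for each. Then there is a local policy $\sigma$ with $\Ex_k(\sigma)\le\sum_{\text{blocks}}(g(k)+S)$ for all $k$.
\end{lemma}

\begin{proof}
By~\eqref{eq:telescope}, a deviator earns at most $\max_xV_0^{\mu^k}(x)$ in a block. An agent who follows the plan earns $\E_kV_0^{\mu^k}(X_0)-g(k)$. The difference is at most $S+g(k)$.

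To remove the labels, let $\sigma_t$ be the conditional mean of $\pi_t^\ell(\cdot|X_t)$ given the state-action history. The transition probabilities cancel in Bayes' formula for the labels, so $\sigma$ does not depend on $k$. It generates the same law of states and actions as the plans. By Jensen's inequality it pays no more for the regularizer.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $(X_t)$ be the state of an agent who follows a Markov policy in a fixed flow. Let $Y=\sum_td_t\mathbf 1\{X_t\in A_t\}$, where $d_t\ge0$ and $A_t\subseteq\X$, and let $D^2=\sum_td_t^2>0$. Then $\operatorname{Var}Y\le D^2/(4\delta^2)$. For $z>0$, each of the events $\pm(Y-\E Y)\ge z$ has probability at most $\exp(-2\delta^2z^2/D^2)$.
\end{lemma}

\begin{proof}
By Assumption~\ref{as:mix}, each transition of the chain contracts total variation by the factor $1-\delta$. Changing $X_t$ therefore changes $\E[Y|X_0,\dots,X_t]$ by at most $c_t=\sum_{t'\ge t}(1-\delta)^{t'-t}d_{t'}$. Young's inequality gives $\sum_tc_t^2\le D^2/\delta^2$. Conditionally on the past, the increments of the Doob martingale of $Y$ lie in intervals of lengths $c_t$. The claims follow from orthogonality of the increments and the Azuma--Hoeffding inequality.
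\end{proof}

\subsection{Pairwise Tests}

\begin{lemma}\label{lem:small}
There is a local policy with $\max_k\Ex_k\le CK\sqrt{T\log(KT)}$ if $\alpha=0$, and with $\max_k\Ex_k\le CK^2\log(KT)$ if $\alpha>0$.
\end{lemma}

\begin{proof}
In this proof times are counted from the start of the game. Let $\gamma^2=8\delta^{-2}\log(4K^2T)$, so that $\gamma\ge1$.

\emph{Construction.} Given the flows before time $t$, define a pseudometric on $[K]$ by
\[
D_t(k,j)^2=\sum_{t'<t}\dtv(\mu^k_{t'},\mu^j_{t'})^2.
\]
The \emph{cells} at time $t$ are the connected components of the graph that joins $k$ and $j$ when $D_t(k,j)\le\gamma$. Cells can only split as $t$ grows. A block starts at time $0$ and whenever the cells change, so there are at most $K$ blocks.

At the start $t_0$ of a block, an agent tests each pair $k<j$ with $D=D_{t_0}(k,j)>\gamma$. For $t<t_0$, choose $A_t\subseteq\X$ such that $d_t:=\dtv(\mu_t^k,\mu_t^j)=\mu_t^k(A_t)-\mu_t^j(A_t)$. The means of $Y=\sum_{t<t_0}d_t\mathbf 1\{X_t\in A_t\}$ in scenarios $k$ and $j$ differ by $D^2$. Scenario $k$ wins if $Y$ exceeds their midpoint, and otherwise $j$ wins. The agent's label is the cell of the first scenario that loses no test. If there is no such scenario, the label is arbitrary.

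Consider the flows that arise if agents keep these labels until time $T$. By Lemma~\ref{lem:fixed}, we can make the policy of each cell $\cell$ a best response, on the remaining horizon, to $|\cell|^{-1}\sum_{j\in\cell}\mu^j$. The agents follow these policies until the cells change.

\emph{Wrong labels are rare.} Fix a scenario $k$. An \emph{informed} agent always uses the policy of the cell containing $k$, so Lemma~\ref{lem:conc} applies to it. Couple it with an actual agent until the latter first chooses a wrong label. We claim that this happens within the first $n$ blocks with probability at most $n/(4KT)$.

Assume the claim for $n<K$, and let block $n+1$ start at $t_0$. For $t<t_0$, the law of the informed agent's state is within $1/(4T)$ of $\mu_t^k$. In a test involving $k$, its mean of $Y$ is therefore within $1/4\le D^2/4$ of the mean in scenario $k$. So this mean lies at least $D^2/4$ from the threshold, on the correct side. On the informed agent's trajectory, $k$ then loses the test with probability at most $\exp(-\delta^2D^2/8)\le1/(4K^2T)$. There are fewer than $K$ such tests. If $k$ wins all of them, every scenario $j$ that loses no test has $D_{t_0}(k,j)\le\gamma$, and the label is correct. This proves the claim.

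\emph{Cost.} Let $\cell_t$ be the cell of $k$ at time $t$. Let $y_t$ be the total variation distance from $\mu_t^k$ to the average of $\mu_t^j$ over $j\in\cell_t$. Wrong labels cost at most $2ST/(4T)$ in total. Lemmas~\ref{lem:sens} and~\ref{lem:concat} give
\[
\Ex_k\le C\Big(K+\sum_{t<T}y_t^p\Big).
\]
For each $j$, let $t_j<T$ be the last time at which $j\in\cell_t$, and let $n_j=|\cell_{t_j}|$. A path inside this cell shows that $D_{t_j}(k,j)\le(n_j-1)\gamma$. Hence $\sum_{t\le t_j}\dtv(\mu_t^k,\mu_t^j)^2\le n_j^2\gamma^2$. Since $|\cell_t|\ge n_j$ for $t\le t_j$, convexity gives
\[
\sum_{t<T}y_t^2\le\sum_{t<T}\frac1{|\cell_t|}\sum_{j\in\cell_t}\dtv(\mu_t^k,\mu_t^j)^2\le\sum_jn_j\gamma^2\le K^2\gamma^2 .
\]
This settles the case $p=2$. For $p=1$, Cauchy--Schwarz gives $\sum_ty_t\le K\gamma\sqrt T$.
\end{proof}

\subsection{From Average to Worst-Case Cost}

Fix a block, the record laws $P_k$, a plan, and a prior $\Gamma\in\P([K])$ of full support. The posterior is $\Gamma(k|H)\propto\Gamma(k)P_k(H)$. It is defined arbitrarily on records that are impossible in every scenario.

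During the block the agent observes $Z=(U_0,X_1,\dots,U_{b-1},X_b)$. Let $P_k(\cdot|H,\ell)$ be the law of $Z$ for an agent who starts from the current state in $H$ and follows $\pi^\ell$ in the flow $\mu^k$. Let $\bar P(\cdot|H,\ell)=\sum_j\Gamma(j|H)P_j(\cdot|H,\ell)$. The \emph{information} of the plan in scenario $k$ is
\[
\iota(k)=\E_k\,\dhel^2\big(P_k(\cdot|H,\ell),\bar P(\cdot|H,\ell)\big)\in[0,2].
\]
We write $g(\Gamma)$ and $\iota(\Gamma)$ for the averages of $g(k)$ and $\iota(k)$ under $\Gamma$.

\begin{lemma}\label{lem:reduction}
Let $B\ge1$ be an integer, let $a\ge0$, and let $\Lambda\ge SB$. Suppose that for every block of length at most $B$, all record laws, and every prior $\Gamma$ of full support, some plan satisfies $g(\Gamma)\le a+\Lambda\,\iota(\Gamma)$. Then there is a local policy with
\[
\max_k\Ex_k\le\lceil T/B\rceil(2a+S)+10\Lambda\log K.
\]
\end{lemma}

\begin{proof}
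Divide the horizon into $\lceil T/B\rceil$ blocks of length at most $B$, and let $\eta=1/(5\Lambda)$. Suppose the first $n$ plans are fixed. Let $G_n(k)$ be their total cost and $H_n$ the resulting record. Put $s_n(k;\Gamma)=-\E_k\log\Gamma(k|H_n)$ and
\begin{equation}\label{eq:potential}
F_n(\Gamma)=\sum_k\Gamma(k)\big[\eta G_n(k)+s_n(k;\Gamma)-\log\Gamma(k)\big].
\end{equation}
For $k\sim\Gamma$, the last two terms average to $\Ent(k|H_n)$ and $\Ent(k)$. All three terms are therefore continuous and concave in $\Gamma$. The entropy $\Ent(k)$ has infinite inward slope at the boundary of the simplex, so $F_n$ attains its maximum $\Phi_n$ at a prior $\Gamma_n$ of full support. Direct differentiation shows that $\partial F_n/\partial\Gamma(k)$ is the bracket in~\eqref{eq:potential} minus $1$. At $\Gamma_n$ the bracket is thus the same for all $k$, which gives
\begin{equation}\label{eq:equalize}
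\eta G_n(k)+s_n(k;\Gamma_n)=\Phi_n+\log\Gamma_n(k).
\end{equation}

Use for the next block the plan that the hypothesis provides for $\Gamma_n$. Bayes' rule reads
\[
\Gamma_n(k|H_{n+1})=\Gamma_n(k|H_n)\,\frac{P_k(Z|H_n,\ell)}{\bar P(Z|H_n,\ell)}.
\]
Since $\mathrm{KL}\ge\dhel^2$, it follows that $s_{n+1}(k;\Gamma_n)\le s_n(k;\Gamma_n)-\iota(k)$. For any $\Gamma$, conditional entropy is at most conditional cross entropy, so
\[
\sum_k\Gamma(k)s_{n+1}(k;\Gamma)\le\sum_k\Gamma(k)s_{n+1}(k;\Gamma_n).
\]
Combining these facts with~\eqref{eq:equalize} and Jensen's inequality,
\[
F_{n+1}(\Gamma)-\Phi_n\le\sum_k\Gamma(k)\Big[\eta g(k)-\iota(k)+\log\frac{\Gamma_n(k)}{\Gamma(k)}\Big]\le\log\sum_k\Gamma_n(k)e^{\eta g(k)-\iota(k)}.
\]
For $y\in[0,1]$ and $z\in[0,2]$ we have $e^{y-z}\le e^{-z}+e^y-1\le1-\frac25z+2y$. Also $\eta g(k)\le2SB\eta\le1$. Hence
\[
\Phi_{n+1}-\Phi_n\le2\eta\,g(\Gamma_n)-\tfrac25\,\iota(\Gamma_n)\le2\eta a.
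\]
Finally, $\Phi_0\le2\log K$, and point masses show that $\Phi_n\ge\eta\max_kG_n(k)$. So $\max_kG_n(k)\le2an+10\Lambda\log K$, and Lemma~\ref{lem:concat} completes the proof.
\end{proof}

\subsection{Posterior Sampling on Expanders}

Fix a block of length $b\le B$, the record laws, and a prior $\Gamma$ of full support. Let $\E_\Gamma$ denote expectation over $H\sim\sum_k\Gamma(k)P_k$. The \emph{confusion graph} is
\begin{equation}\label{eq:graph}
W(k,j)=\E_\Gamma\big[\Gamma(k|H)\Gamma(j|H)\big]=\Gamma(k)\,\E_k\Gamma(j|H).
\end{equation}
It is a symmetric probability measure on $[K]^2$ with both marginals equal to $\Gamma$.

Let $\kappa$ be a map from scenarios to labels. Its level sets are called cells, and $\sum'$ denotes a sum over ordered pairs $(k,j)$ in the same cell. In a \emph{sampling plan} for $\kappa$, the agent draws $j\sim\Gamma(\cdot|H)$ and takes the label $\kappa(j)$. Let $q_k$ be the probability, in scenario $k$, that the label is not $\kappa(k)$. Then
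\[
\sum_k\Gamma(k)q_k=W\{(k,j):\kappa(k)\ne\kappa(j)\}=:\cut(\kappa).
\]

The \emph{probe} of scenario $k$ is a fictitious agent with no effect on the population. It starts at time $1$ of the block with law $\lambda_0$, the Doeblin measure of the block's first step. It then follows $\pi^{\kappa(k)}$ in the flow $\mu^k$. Let $\widetilde P_k$ be the law of its path $(X_1,U_1,\dots,X_b)$. Let $\phi_t^k$ be the law of its state at time $t\ge1$, and put $\phi^k_0=\lambda_0$. Agents with the correct label have the same transitions as the probe. Hence $\dtv(\mu_t^k,\phi_t^k)\le q_k+(1-\delta)^{t-1}$ for $t\ge1$, and
\begin{equation}\label{eq:probe}
\sum_{t<b}\dtv(\mu_t^k,\phi_t^k)\le Bq_k+2/\delta .
\end{equation}

\begin{lemma}\label{lem:info}
For a sampling plan, let $h_{kj}=\dhel(\widetilde P_k,\widetilde P_j)$. Then
\[
{\sum}'\,W(k,j)h_{kj}^2\le\frac4\delta\,\iota(\Gamma),
\qquad
\Big(\sum_{t<b}\dtv(\phi_t^k,\phi_t^j)^2\Big)^{1/2}\le\frac2\delta h_{kj}+4\sqrt B\,h_{kj}^2 .
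\]
\end{lemma}

\begin{proof}
By the definition of a sampling plan,
\[
\iota(\Gamma)=\E_\Gamma\sum_{k,j}\Gamma(k|H)\Gamma(j|H)\,\dhel^2\big(P_k(\cdot|H,\kappa(j)),\bar P(\cdot|H,\kappa(j))\big).
\]
Keep only the pairs in a common cell, symmetrize in $k$ and $j$, and apply the triangle inequality. With $\ell=\kappa(k)=\kappa(j)$, this gives
\[
\iota(\Gamma)\ge\tfrac14\,\E_\Gamma{\sum}'\,\Gamma(k|H)\Gamma(j|H)\,\dhel^2\big(P_k(\cdot|H,\ell),P_j(\cdot|H,\ell)\big).
\]
Discarding $U_0$ can only decrease the last distance. Let $\xi_k\ge\delta\lambda_0$ be the law of $X_1$ under $P_k(\cdot|H,\ell)$. Given $X_1=x$, the rest of the path has the law $\widetilde P_k^x$ of a probe started at $x$. The squared distance is therefore at least
\[
\sum_x\Big[\big(\sqrt{\xi_k(x)}-\sqrt{\xi_j(x)}\big)^2+\sqrt{\xi_k(x)\xi_j(x)}\;\dhel^2(\widetilde P_k^x,\widetilde P_j^x)\Big]
\ge\delta\sum_x\lambda_0(x)\,\dhel^2(\widetilde P_k^x,\widetilde P_j^x)=\delta h_{kj}^2.
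\]
This proves the first inequality.

For the second, choose $A_t$ with $d_t:=\dtv(\phi_t^k,\phi_t^j)=\phi_t^k(A_t)-\phi_t^j(A_t)$, and note that $d_0=0$. Define $Y$ and $D$ as in Lemma~\ref{lem:conc}. We may assume $D>0$. The means of $Y$ under the two probe laws differ by $D^2$. Let $y_0$ be their midpoint. Summing over paths and using Cauchy--Schwarz,
\[
D^2=\sum(\widetilde P_k-\widetilde P_j)(Y-y_0)\le h_{kj}\Big(2\sum(\widetilde P_k+\widetilde P_j)(Y-y_0)^2\Big)^{1/2}\le h_{kj}\big(D^2/\delta^2+D^4\big)^{1/2}.
\]
Thus $D\le h_{kj}(1/\delta+D)$. If $h_{kj}\le1/2$, this gives $D\le2h_{kj}/\delta$. Otherwise $D\le\sqrt B\le4\sqrt B\,h_{kj}^2$.
\end{proof}

\begin{lemma}\label{lem:expander}
There is a map $\kappa$ with $\cut(\kappa)\le(\log K)/B$ such that, for each cell $\cell$ and all real vectors $(z_k)_{k\in\cell}$ of a common dimension,
\[
\sum_{k,j\in\cell}\frac{\Gamma(k)\Gamma(j)}{\Gamma(\cell)}\|z_k-z_j\|_1\le B\sum_{k,j\in\cell}W(k,j)\|z_k-z_j\|_1 .
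\]
\end{lemma}

\begin{proof}
Choose a partition that minimizes $\cut(\kappa)-\Ent(\kappa(k))/B$, where $k\sim\Gamma$. Comparison with the one-cell partition gives the bound on the cut.

Now split a cell $\cell$ into $A$ and $A'$, and let $w=\Gamma(A)/\Gamma(\cell)$. The cut grows by $2W(A\times A')$. The entropy grows by
\[
\Gamma(\cell)\big[-w\log w-(1-w)\log(1-w)\big]\ge2\Gamma(\cell)w(1-w).
\]
Minimality yields $\Gamma(A)\Gamma(A')/\Gamma(\cell)\le B\,W(A\times A')$. This is the claim for $z_k=\mathbf 1\{k\in A\}$. Integration over level sets gives the claim for scalars, and summation over coordinates gives it for vectors.
\end{proof}

\begin{lemma}\label{lem:block}
There is a plan with $g(\Gamma)\le C\log K+CB^{4-p}\,\iota(\Gamma)$.
\end{lemma}

\begin{proof}
Use a sampling plan for the map $\kappa$ of Lemma~\ref{lem:expander}. This map depends only on $W$, and the probe flows depend continuously on the policies of the plan. By Lemma~\ref{lem:fixed}, we can make the policy of each cell $\cell$ a best response to
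\[
\bar\phi^{\cell}=\sum_{k\in\cell}\frac{\Gamma(k)}{\Gamma(\cell)}\,\phi^k.
\]
For $k,j\in\cell$, put $y_t(k)=\dtv(\phi_t^k,\bar\phi_t^{\cell})$ and $d_t(k,j)=\dtv(\phi_t^k,\phi_t^j)$. We first bound
\[
v=\sum_k\Gamma(k)\sum_{t<b}y_t(k)^2 .
\]

Fix a time $t$ and a cell $\cell$. Let $\E_\cell$ average over independent $k,j$ drawn from $\Gamma$ conditioned on $\cell$, and let $\bar y_t=\E_\cell\,y_t(k)$. Convexity and Lemma~\ref{lem:expander}, applied to $z_k=\phi_t^k$, give
\[
\bar y_t\le\E_\cell\,d_t(k,j)\le\frac B{\Gamma(\cell)}\sum_{k,j\in\cell}W(k,j)d_t(k,j).
\]
We also have $y_t\ge0$ and $|y_t(k)-y_t(j)|\le d_t(k,j)$. The same lemma, applied to $z_k=y_t(k)^2$, gives
\[
\E_\cell\,y_t(k)^2-\bar y_t^2\le\tfrac12\E_\cell\big|y_t(k)^2-y_t(j)^2\big|\le\frac B{\Gamma(\cell)}\sum_{k,j\in\cell}W(k,j)d_t(k,j)\frac{y_t(k)+y_t(j)}2 .
\]
Set $w_t(k,j)=\bar y_t+(y_t(k)+y_t(j))/2$. Multiply the first inequality by $\bar y_t$ and add the second. Then multiply by $\Gamma(\cell)$ and sum over times and cells. With Euclidean norms taken over $t$, we obtain
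\[
v\le B\,{\sum}'\,W(k,j)\,\|d(k,j)\|_2\,\|w(k,j)\|_2 .
\]
We have $\|w(k,j)\|_2\le2\sqrt B$. Since $w_t^2\le2\bar y_t^2+y_t(k)^2+y_t(j)^2$ and $W$ has marginals $\Gamma$, we also have $\sum'W\|w\|_2^2\le4v$. Write $I=\sum'W(k,j)h_{kj}^2$. The second inequality of Lemma~\ref{lem:info} and Cauchy--Schwarz give
\[
v\le\frac{4B}\delta\sqrt{Iv}+8B^2I\le\frac v2+\frac{16B^2}{\delta^2}I .
\]
By the first inequality of Lemma~\ref{lem:info}, it follows that $v\le128\,\delta^{-3}B^2\,\iota(\Gamma)$.

In scenario $k$, wrong labels contribute at most $2SBq_k$ to the cost. For the correct label, apply Lemma~\ref{lem:sens} to the flows $\mu^k$ and $\bar\phi^\cell$, and use~\eqref{eq:probe}. As all distances are at most $1$, we get
\[
g(k)\le C\Big(1+Bq_k+\sum_{t<b}y_t(k)^p\Big).
\]
For $p=1$, use $y\le1/B+By^2$. In both cases, averaging over $k$ gives
\[
g(\Gamma)\le C\big(1+B\cut(\kappa)+B^{2-p}v\big)\le C\log K+CB^{4-p}\,\iota(\Gamma).\qedhere
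\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For every $B$, Lemmas~\ref{lem:reduction} and~\ref{lem:block} give a local policy with
\[
\max_k\Ex_k\le C\big(\lceil T/B\rceil+B^{4-p}\big)\log K.
\]
Take $B=\lceil T^{1/(5-p)}\rceil$. The bound becomes $CT^{3/4}\log K$ for $\alpha=0$ and $CT^{2/3}\log K$ for $\alpha>0$. The better of this policy and the policy of Lemma~\ref{lem:small} proves the theorem.
\end{proof}

\section{Proof of Corollary~\ref{cor:risk}}

\begin{proof}
(i) In every scenario, a deviation earns at most $\epsilon$ more than $\sigma$. By monotonicity and translation invariance, its risk is at least that of $\sigma$ minus $\epsilon$.

(ii) Write $\mu=\mu^k$, and let $\mu^N_t$ be the empirical distribution. Take $N$ independent copies of the representative agent. Couple each conforming agent with its copy, using equal actions and maximally coupled transitions while their histories agree. Let $q_t$ be the largest probability that such a pair has separated by time $t$, and let $e=2\sqrt{|\X|/N}$.

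The empirical distribution of the copies has expected distance at most $\frac12\sqrt{|\X|/N}$ from $\mu_t$. A deviator contributes at most $1/N$. Therefore
\[
\E\,\dtv(\mu_t^N,\mu_t)\le q_t+e,\qquad q_{t+1}\le q_t+L_f(q_t+e),\qquad q_0=0.
\]
It follows that $q_t+e\le(1+L_f)^Te$ for all $t\le T$.

Treat the whole horizon as one block. Replacing $\mu_t$ by $\mu_t^N$ in the one-step reward and transition changes $Q_t^\mu$ by at most $(L_r+L_fS)\dtv(\mu_t^N,\mu_t)$. Thus~\eqref{eq:telescope} holds for each agent of the finite game up to an error $CT(1+L_f)^Te$. Up to this error, a deviator earns at most $\E V^\mu_0(X_0)$.

Each $\sigma_t$ is a mixture of best responses, so $\Delta_t^\mu(X_t,\sigma_t)\le2S$ by Lemma~\ref{lem:sens} and convexity. For the representative agent, the expected sum of these terms is $\Ex_k(\sigma)$. When everyone conforms, the coupling bounds the corresponding sum in the finite game by $\Ex_k(\sigma)+2S\sum_tq_t$. Subtracting the two payoffs proves the claim.
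\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}

Fix a block of length at most $B$, and let $A=B(1+L_f)^B$. Write $\mu(\pi,\xi)$ for the flow on the block when everyone follows the Markov policy $\pi$ from the distribution $\xi$.

\begin{lemma}\label{lem:amplify}
We have $\sum_t\dtv(\mu_t(\pi,\xi),\mu_t(\pi,\xi'))\le A\,\dtv(\xi,\xi')$. If all but a fraction $q$ of the agents follow $\pi$ in scenario $k$ under some plan, then $\sum_t\dtv(\mu^k_t,\mu_t(\pi,\mu_0^k))\le Aq$. Here $\mu_0^k$ is the distribution at the start of the block.
\end{lemma}

\begin{proof}
Couple one agent from each population. Call the pair separated once their states or their policies have differed, and let $q_t$ be the probability of separation by time $t$. We can arrange that $q_0\le\dtv(\xi,\xi')$ in the first case and $q_0\le q$ in the second. The two flows are within $q_t$ at time $t$. A maximal coupling of the transitions therefore gives $q_{t+1}\le(1+L_f)q_t$.
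\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
We verify the hypothesis of Lemma~\ref{lem:reduction} with $a$ independent of $B$ and $K$, and with $\Lambda$ independent of $K$ and $T$. Fix the record laws and the prior $\Gamma$.

Let $\Xi$ be an ordered finite $(1/A)$-net of $\P(\X)$, whose size depends only on $A$ and $|\X|$. For each $\xi\in\Xi$, Lemma~\ref{lem:fixed} gives a policy $\pi^\xi$ that is a best response to $\psi^\xi=\mu(\pi^\xi,\xi)$. In the \emph{common plan} $\xi$, every agent follows $\pi^\xi$. This is a sampling plan with one cell. Denote its probe flows by $\phi^{\xi,k}$ and its probe distances by $h^\xi_{kj}$. Let $\iota^*$ be the largest value of $\iota(\Gamma)$ among the common plans.

Define the score
\[
m_\xi(k)=\sum_t\dtv(\phi_t^{\xi,k},\psi_t^\xi).
\]
If $\xi$ is the net point nearest to $\mu_0^k$, then~\eqref{eq:probe} and Lemma~\ref{lem:amplify} give $m_\xi(k)\le z_0:=1+2/\delta$. For $z\in[z_0,z_0+1]$, let $\kappa_z(k)$ be the first $\xi$ with $m_\xi(k)\le z$.

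If $\kappa_z(k)\ne\kappa_z(j)$, then $z$ lies between $m_\xi(k)$ and $m_\xi(j)$ for some $\xi$. Since $\dtv\le\dhel$, we have $|m_\xi(k)-m_\xi(j)|\le Bh^\xi_{kj}$. Average over $z$, and apply Cauchy--Schwarz and Lemma~\ref{lem:info}. This shows that some $z$ satisfies
\[
\cut(\kappa_z)\le B\sum_{\xi}\sum_{k,j}W(k,j)h_{kj}^\xi\le2B|\Xi|\sqrt{\iota^*/\delta}.
\]

Consider the sampling plan for this $\kappa_z$ with the policies $\pi^\xi$. Fix $k$ and let $\xi=\kappa_z(k)$. Compare the flow $\mu^k$ of this plan first with $\mu(\pi^\xi,\mu_0^k)$, then with $\phi^{\xi,k}$, and then with $\psi^\xi$. This gives
\[
\sum_t\dtv(\mu_t^k,\psi_t^\xi)\le Aq_k+2/\delta+z_0+1 .
\]
Wrong labels cost at most $2SBq_k$. By Lemma~\ref{lem:sens}, the plan therefore has $g(\Gamma)\le C+C_B\sqrt{\iota^*}$. Here $C_B\ge1$ depends only on $B$, $|\X|$ and the parameters that determine $C$.

If $C_B\sqrt{\iota^*}\le1$, use this plan. Otherwise use a common plan that attains $\iota^*$, for which $g(\Gamma)\le2SB\le2SBC_B^2\,\iota^*$. Lemma~\ref{lem:reduction} now applies with $a=C+1$ and $\Lambda=2SBC_B^2$. Choosing $B\ge(2a+S)/\varepsilon$ completes the proof.
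\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Let $\U=\{0,1\}$. We identify an action distribution with the probability $s$ of action $1$, and we regard $\nu$ as a function of $s$. Let $\lfloor z\rceil$ denote the point of $[1/4,3/4]$ nearest to $z$. For both regularizers under consideration, $\nu'$ is Lipschitz on $[1/4,3/4]$, and for $F$ in this interval,
\begin{equation}\label{eq:bregman}
\nu(s)-\nu(F)-\nu'(F)(s-F)\ge2(s-F)^2 .
\end{equation}

\textbf{The game.} A state is a triple $(y,v,v')\in\{0,1\}^3$. For $\mu\in\P(\X)$, define
\[
\theta(\mu)=\lfloor\mu(y=1)\rceil,\qquad a(\mu)=\min\{1,2\mu(v=1)\},\qquad a^-(\mu)=\min\{1,4\mu(v'=1)\}.
\]
After action $u$, the new $y$ is Bernoulli$(\theta(\mu))$. Independently, the new pair $(v,v')$ is $(u,v)$ or $(0,0)$, each with probability $1/2$. Assumption~\ref{as:mix} holds with $\delta=1/4$ and $\lambda_t$ uniform on the two states $(y,0,0)$.

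Let $D=\lfloor\log_2T\rfloor+2$, so that $2^{D-1}>T$. Let $\zeta(z)=\max\{\frac14,\frac34-4|z-\frac12|\}$. Define
\[
F_t(\mu)=
\begin{cases}
\lfloor a(\mu)+\theta(\mu)-\frac12\rceil, & D\text{ divides }t,\\
\zeta(a^-(\mu)), & \text{otherwise},
\end{cases}
\qquad
G_t(\mu)=
\begin{cases}
F_t(\mu)-a(\mu), & \alpha=0,\\
\alpha\,\nu'(F_t(\mu)), & \alpha>0.
\end{cases}
\]
The rewards are $r_0=0$ and $r_{t+1}((y,v,v'),u,\mu)=2v\,G_t(\mu)$. They are bounded and Lipschitz, with constants independent of $T$.

For $\theta\in[1/4,3/4]$, start the population with $y\sim\text{Bernoulli}(\theta)$ and $v=v'=0$. Fix a local policy. Let $\mu^\theta$ be its flow, and let $a_t(\theta)$ be the probability that $U_t=1$. Then $\theta(\mu_t^\theta)=\theta$ and $a(\mu^\theta_{t+1})=a_t(\theta)$. For $t\ge1$ we also have $a^-(\mu^\theta_{t+1})=a_{t-1}(\theta)$. Define the residual
\[
e_t(\theta)=|F_t(\mu^\theta_{t+1})-a_t(\theta)|.
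\]

\begin{lemma}\label{lem:residual}
The exploitability from the initial distribution with parameter $\theta$ is at least $c\sum_{t\le T-2}e_t(\theta)^p$.
\end{lemma}

\begin{proof}
Against the fixed flow, action $1$ at time $t\le T-2$ adds $G=G_t(\mu_{t+1}^\theta)$ to the expected reward, and it has no other effect on rewards. The exploitability is therefore a sum of nonnegative one-step losses. Write $F=F_t(\mu^\theta_{t+1})\in[1/4,3/4]$ and $a=a_t(\theta)$.

Let $\alpha=0$. If $G>0$, then $a<3/4$ and the loss is $(1-a)G$. If $G<0$, then $a>1/4$ and the loss is $a|G|$. In both cases it is at least $|F-a|/4$.

Let $\alpha>0$. The optimal action probability is $F$. By~\eqref{eq:bregman} and Jensen's inequality, the loss is at least $2\alpha(F-a)^2$.
\end{proof}

\begin{lemma}\label{lem:poly}
On $[1/4,3/4]$, each $a_t$ is a polynomial of degree at most $T$ with Lipschitz constant at most $2\sqrt T$.
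\end{lemma}

\begin{proof}
The first coordinates $Y_0,\dots,Y_t$ of the agent's states are independent Bernoulli$(\theta)$ variables. Given these variables, the law of $U_t$ does not depend on $\theta$. Hence $a_t(\theta)=\E_\theta\,\psi(Y_0,\dots,Y_t)$ for a fixed function $\psi$ with values in $[0,1]$. This is a polynomial of degree at most $t+1\le T$. Its derivative is the covariance of $\psi$ with $\sum_{i\le t}(Y_i-\theta)/(\theta(1-\theta))$. By Cauchy--Schwarz, its absolute value is at most $\frac12\sqrt{T/(\theta(1-\theta))}\le2\sqrt T$.
\end{proof}

Call the times $t_0,\dots,t_0+D-1$ a \emph{cycle} if $D$ divides $t_0$ and $t_0+D-1\le T-2$.

\begin{lemma}\label{lem:cycle}
Let $0<\omega\le1/8$ and $\Theta=[\frac12-\omega,\frac12+\omega]$. In each cycle at least one of the following holds:
\begin{enumerate}
\item[(a)] $e_{t_0}\ge\omega$ at an endpoint of $\Theta$;
\item[(b)] $e_t(\theta)>1/8$ for some $\theta\in\Theta$ and some time $t>t_0$ in the cycle.
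\end{enumerate}
\end{lemma}

\begin{proof}
Suppose both fail. A \emph{crossing} of $a_t$ is a subinterval of $\Theta$ with $a_t\le3/8$ at one end and $a_t\ge5/8$ at the other.

At the right end of $\Theta$, the inequality $a_{t_0}<5/8$ would give $\lfloor a_{t_0}+\omega\rceil\ge a_{t_0}+\omega$, and hence (a). So $a_{t_0}\ge5/8$ there. Symmetrically, $a_{t_0}\le3/8$ at the left end. Thus $\Theta$ is a crossing of $a_{t_0}$.

Now let $t>t_0$ belong to the cycle, and take a crossing of $a_{t-1}$. At both of its ends $\zeta(a_{t-1})=1/4$, so $a_t\le3/8$ because (b) fails. At some interior point $a_{t-1}=1/2$, so $\zeta(a_{t-1})=3/4$ and $a_t\ge5/8$. The interval therefore splits into two crossings of $a_t$.

At the last time $t$ of the cycle, $a_t$ has $2^{D-1}>T$ crossings with disjoint interiors. Each interior contains a root of the nonzero polynomial $a_t-1/2$. This contradicts Lemma~\ref{lem:poly}.
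\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=\min\{K,\lceil T^{1/(5-p)}\rceil\}\ge2$. The scenarios are given by $n$ values $\theta_1<\dots<\theta_n$, centered at $1/2$ and spaced by $1/(80\sqrt T)$. Their convex hull is the interval $\Theta$ with
\[
\omega=\frac{n-1}{160\sqrt T}\in\Big[\frac n{320\sqrt T},\,\frac18\Big].
\]
If $D$ does not divide $t$, then $e_t=|\zeta(a_{t-1})-a_t|$. By Lemma~\ref{lem:poly}, this function is $10\sqrt T$-Lipschitz. In case (b) of Lemma~\ref{lem:cycle}, the nearest grid point therefore has $e_t(\theta_k)\ge1/16$.

There are $\lfloor(T-1)/D\rfloor\ge cT/\log T$ cycles. Lemmas~\ref{lem:residual} and~\ref{lem:cycle} give
\[
3\max_k\Ex_k\ge\Ex_1+\Ex_n+\frac1n\sum_{k=1}^n\Ex_k\ge\frac{cT}{\log T}\min\Big\{\omega^p,\frac1n\Big\}.
\]
The choice of $n$ ensures that $(n/\sqrt T)^p\le8/n$, so the minimum is at least $c(n/\sqrt T)^p$. It also ensures that $T(n/\sqrt T)^p\ge\Psi_\alpha(T,K)$. The theorem follows.
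\end{proof}

\section{Proof of Proposition~\ref{prop:need}}

\begin{proof}
Let $\X=\U=\{0,1\}$ and $\theta=\lfloor\mu(1)\rceil$. The reward is $u(\theta-\frac12)$ if $\alpha=0$, and $u\,\alpha\nu'(\theta)$ if $\alpha>0$. Actions will not affect transitions, so exploitability is a sum of one-step losses.

Let $I_0=[\frac14,\frac38]$ and $I_1=[\frac58,\frac34]$. Take any action distribution, any $\theta\in I_0$ and any $\theta'\in I_1$. The losses at $\theta$ and $\theta'$ add up to at least $c_0$, where $c_0=1/8$ if $\alpha=0$, and $c_0=\alpha/16$ if $\alpha>0$ by~\eqref{eq:bregman}. Suppose that two scenarios have parameters in $I_0$ and $I_1$ at time $t$, and let $P,P'$ be the laws of the policy's input in these scenarios. Their expected losses at time $t$ then add up to at least
\begin{equation}\label{eq:twopoint}
c_0\big(1-\dtv(P,P')\big).
\end{equation}
Past actions are generated from past states by the same rule in both scenarios, so they do not increase this distance.

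(i) Let the next state be Bernoulli$(\theta)$, so that Assumption~\ref{as:mix} holds with $\delta=1/2$. Start from $\theta=1/4$ or $\theta=3/4$. The parameter stays constant. The input of a Markov policy is $X_t$, whose two laws are at distance $1/2$. Summing~\eqref{eq:twopoint} over time gives $\Ex_1+\Ex_2\ge c_0T/2$.

(ii) Use the same initial distributions, and let the state never change. The two laws of the whole state history are at distance $1/2$ at all times. The same bound now holds for every local policy.

(iii) Let $\chi:[\frac14,\frac34]\to[\frac14,\frac34]$ map each of $I_0$ and $I_1$ affinely onto $[\frac14,\frac34]$ with slope $4$, and interpolate linearly in between. Let the next state be Bernoulli$(\chi(\theta))$. Again $\delta=1/2$. The parameter evolves by $\theta_{t+1}=\chi(\theta_t)$, and an agent's states are independent.

Put $n=\min\{T,\lfloor\log_2K\rfloor\}$. For each word $w\in\{0,1\}^n$, the inverse branches of $\chi$ give an initial value whose orbit satisfies $\theta_t^w\in I_{w_t}$ for all $t<n$. These are the scenarios.

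If $w$ and $w'$ differ only in position $t$, then $|\theta_{i}^w-\theta_{i}^{w'}|\le\frac12\,4^{i-t}$ for $i\le t$. The two laws of $(X_0,\dots,X_t)$ are therefore at distance at most $\frac12\sum_{i\ge0}4^{-i}=\frac23$. Pair the scenarios in this way and apply~\eqref{eq:twopoint}. At each time $t<n$, the loss averaged over scenarios is at least $c_0/6$. Hence some scenario has exploitability at least $c_0n/6$.
\end{proof}

\end{document}
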